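# Network-Independent Steady-State Bounds for Consensus-on-Measurement Filtering: The Role of Unit-Circle Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consensus-on-measurement distributed filtering (CMDF) with finitely many fusion steps, a node may give a distant sensor an exponentially small weight, and the available error bounds deteriorate with that weight. This paper asks whether the actual error deteriorates too. A linear target with positive definite noise covariances and a finite list of sensor kinds are fixed. The network size, the topology, the constant consensus weights and the number of fusion steps are arbitrary, provided that the sensors heard by the node detect the target. First, the actual steady-state error covariance is bounded above and below by powers of the information that the node receives on the unit-circle modes, with constants independent of the network. Exponentially unstable modes affect only the constants. Consequently, if nodes without sensors are allowed, steady-state CMDF is within a constant factor of the centralized filter on all such networks if and only if the target has no eigenvalue on the unit circle. Next, the exact order of the error is obtained under a condition covering semisimple unit-circle modes and position tracking. On a ring of $N$ nodes with one sensor, constant-factor accuracy takes $N/2$ fusion steps without unit-circle modes and order $N^2$ steps with them. Finally, a local modification with no additional communication makes the error uniformly bounded for every target.

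**Keywords:** Distributed filtering, Consensus, Algebraic Riccati equation, Weighted pseudoinverse

## 1 Introduction

A sensor network can estimate the state of a target either at a fusion center or by local exchanges among its nodes. Among the algorithms of the second type, consensus-on-measurement distributed filtering (CMDF) is one of the simplest. Between two samples, the nodes average their measurement information $L$ times, and each node then performs a Kalman correction. The scheme goes back to Olfati-Saber [2], and its behavior for finite $L$ was studied by Battistelli *et al.* [3] and Li *et al.* [4].

Qian *et al.* [1] described its steady state. The covariance computed by a node solves a discrete-time algebraic Riccati equation (DARE) with misweighted sensors, and the actual error covariance solves a discrete-time Lyapunov equation (DLE). On a given network, both approach the centralized covariance exponentially in $L$. This analysis was extended to periodic systems in [5]. Lyu *et al.* [6] allowed mismatched noise covariances and bounded the actual error through the computed covariance. Yang *et al.* [7] modified the filter by evaluating the exact covariance of the fused measurement through auxiliary exchanges.

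The bounds in [1], [5] and [6] all involve the solution of the misweighted Riccati equation. When $L$ is close to the diameter, the weight of an indispensable sensor can be exponentially small in the network size. For an unstable target, the Riccati solution is then exponentially large. These bounds therefore leave a basic question unanswered: *for which targets can a poorly mixing network make the actual error of CMDF arbitrarily large?*

One might expect the unstable targets to be the dangerous ones. It turns out that, in steady state, only the modes on the unit circle are. For a fixed target with positive definite noise covariances, finitely many sensor kinds, and a node whose $L$-step neighborhood detects the target, the contributions are as follows.

1. The actual steady-state error is bounded on both sides in terms of the unit-circle modes alone, with constants independent of the network and of $L$ (**Theorem 1**). This gives a necessary and sufficient condition for boundedness along any family of networks (**Corollary 1**).
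2. Under a chain condition on the sensors, the upper bound is the exact order (**Theorem 2**). For a single sensor, this determines the order of the error on every network, and it separates $N/2$ from order $N^2$ fusion steps on a ring (**Corollaries 2 and 3**).
3. Raising the small positive eigenvalues of the fused information matrix gives a bound uniform in the network and in time, for every target (**Theorem 3**).

Two classical ideas are close to the proofs. When all sensors share *one* weight tending to zero, the problem is dual to expensive control. There, the unstable poles approach their mirror images and the marginal poles move by a fractional power of the weight [8]. In a network, the weights lie on arbitrarily separated scales, so a one-parameter limit does not suffice. Uniformity over all diagonal weights is known for *static* least squares, through the theorem of Dikin [9], Stewart [10] and Todd [11] and its extension by Forsgren and Sporre [12]. Theorem 1 uses that theorem and identifies exactly when its analogue holds for the steady-state Kalman filter.

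Section 2 collects the preliminaries, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

*Notation:* $M^T$ and $M^*$ are the transpose and the conjugate transpose. $\|\cdot\|$ is the Euclidean, spectral or $\ell^2$ norm. For a sequence $z$ and $M>0$, $\|z\|_M^2=\sum_{k\ge0}z_k^*Mz_k$. Symmetric matrices are ordered by positive semidefiniteness. The letter $c$, with or without an index, denotes a positive constant that depends only on $A$, $Q$ and the list of sensor kinds. The relation $a\lesssim b$ means $a\le cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2 Preliminaries

### 2.1 Graph Theory

The network has $N$ nodes and a constant, nonnegative, doubly stochastic weight matrix $\mathcal L$. The entries of $\mathcal L^L$ are denoted by $l_{ij}^{(L)}$. Define

$$\mu_L=N\min_{i,j}l_{ij}^{(L)}\in[0,1].$$

The number $1-\mu_L$ is the separation distance of the Markov chain $\mathcal L$ [15]. If the graph is strongly connected with diameter $d$ and $\mathcal L$ has a positive diagonal, then $\mu_L>0$ for all $L\ge d$ and $\mu_L\to1$.

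### 2.2 Target System and Sensor Model

The target and the measurements obey

$$x_{k+1}=Ax_k+\omega_k,\qquad y_{j,k}=C_jx_k+v_{j,k},\qquad j=1,\dots,N,$$

where $x_k\in\mathbb R^n$. The noises are zero-mean, white, mutually uncorrelated and uncorrelated with the initial errors. Their covariances are $Q>0$ and $R_j>0$. The pair $(C_j,R_j)$ is the *kind* of node $j$, and a node with $C_j=0$ is *naive*.

Let $\Lambda$ be the set of eigenvalues of $A$ on the unit circle. For $\lambda\in\Lambda$, let $m_\lambda$ be the size of its largest Jordan block, and put

$$\alpha_\lambda=1-\frac1{2m_\lambda},\qquad \alpha=\max_{\lambda\in\Lambda}\alpha_\lambda,$$

with $\alpha=0$ if $\Lambda$ is empty.

### 2.3 Some Useful Lemmas

**Lemma 1.** *For every real matrix $M$ there is a finite $\chi(M)$ such that*

$$\|WMy\|\le\chi(M)\,\|M^TWMy\|$$

*for all diagonal $W\ge0$ and all complex vectors $y$.*

*Proof.* If $M$ has full column rank, the theorem of [9]–[11] states that $\|(M^TWM)^{-1}M^TW\|$ is bounded over all diagonal $W>0$. Transposing gives the claim for these $W$, and continuity gives it for $W\ge0$. For general $M\ne0$, write $M=M_1M_2$ with $M_1$ and $M_2^T$ of full column rank. Apply the first case to $M_1$ and $M_2y$, and use the injectivity of $M_2^T$. □

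The next lemma collects standard facts [13], [14]. Given $A$ and a real matrix $H$, a *trajectory from* $\xi\in\mathbb C^n$ is a pair of square-summable sequences $(z,u)$ with

$$z_0=\xi,\qquad z_{k+1}=A^Tz_k+H^Tu_k. \tag{1}$$

**Lemma 2.** *Let $(A,H)$ be detectable, $Q>0$, $W>0$ and $S=H^TWH$.*

1. *The map $P\mapsto A(P^{-1}+S)^{-1}A^T+Q$ is nondecreasing in $P$ and nonincreasing in $S$. From any positive definite matrix, its iterates converge to its unique positive definite fixed point $P$. The matrix $F=A(P^{-1}+S)^{-1}P^{-1}$ is Schur stable.*
2. *Among all trajectories from $\xi$, the cost $\|z\|_Q^2+\|u\|_{W^{-1}}^2$ has minimum $\xi^*P\xi$. The minimizer has $z_k=(F^T)^k\xi$.*

### 2.4 Problem Formulation

With the target and the sensor kinds fixed, three problems are considered.

1. Characterize the families of networks and fusion steps along which the actual steady-state error stays bounded.
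2. Quantify the growth of the error when it is unbounded.
3. Remove this growth without additional communication.

## 3 Main Results

A *configuration* consists of $N$, $\mathcal L$, the kinds of the nodes, a fusion step $L\ge1$ and a node $i$. All configurations are required to satisfy the following two assumptions.

**Assumption 1.** The kind of every node belongs to a fixed finite list $(C^{[t]},R^{[t]})$, $t=1,\dots,p$. The pair $(A,H)$ is detectable, where $H$ stacks the blocks $H_t=(R^{[t]})^{-1/2}C^{[t]}$.

**Assumption 2.** The matrices $C_j$ with $l_{ij}^{(L)}>0$, stacked together, form a detectable pair with $A$.

Assumption 1 places no limit on the number of nodes of each kind. Assumption 2 weakens the observability hypothesis of [1, Theorem 1]. It holds on every collectively detectable network as soon as $\mu_L>0$.

### 3.1 The Algorithm and Its Steady State

Write $w_j=Nl_{ij}^{(L)}$. After $L$ fusion steps, node $i$ holds

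$$S=\sum_jw_jC_j^TR_j^{-1}C_j,\qquad \mathcal I_k=\sum_jw_jC_j^TR_j^{-1}y_{j,k}.$$

It updates its prediction $\hat x_k$ and its matrix $P_k$ by

$$\bar P_k=(P_k^{-1}+S)^{-1},\qquad \hat x_{k+1}=A\bar P_k(P_k^{-1}\hat x_k+\mathcal I_k),\qquad P_{k+1}=A\bar P_kA^T+Q. \tag{2}$$

The noise $\mathcal I_k-Sx_k$ has covariance $V=\sum_jw_j^2C_j^TR_j^{-1}C_j$. Hence the actual error matrix $\tilde P_k=\mathbb E\{(x_k-\hat x_k)(x_k-\hat x_k)^T\}$ satisfies

$$\tilde P_{k+1}=F_k\tilde P_kF_k^T+Q+A\bar P_kV\bar P_kA^T,\qquad F_k=A\bar P_kP_k^{-1}. \tag{3}$$

By Lemma 2, the coefficients of (3) converge and the limit of $F_k$ is Schur stable. As in [1], $P_k$ and $\tilde P_k$ therefore converge to the solutions $P=P_i^{(L)}$ and $\tilde P=\tilde P_i^{(L)}$ of the DARE and the DLE

$$P=A\bar PA^T+Q,\qquad \tilde P=F\tilde PF^T+Q+A\bar PV\bar PA^T, \tag{4}$$

where $\bar P=(P^{-1}+S)^{-1}$ and $F=A\bar PP^{-1}=A-A\bar PS$.

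The centralized covariance $P_c$ corresponds to $w_j\equiv1$. It satisfies $Q\le P_c\le cI$. Indeed, keeping only one sensor of each kind present can only increase it, and there are finitely many such selections. Thus, a network-independent bound on $\tilde P$ is equivalent to a constant-factor comparison with $P_c$.

Let $W_t$ be the sum of $w_j$ over the nodes of kind $t$, and let $W=\operatorname{diag}(W_1I,\dots,W_pI)$. With $\chi=\chi(H)$, Lemma 1 gives

$$S=H^TWH,\qquad V\le H^TW^2H\le\chi^2S^2. \tag{5}$$

This reduces the actual error to a stability measure of $F$.

**Lemma 3.** *Let $X=\sum_{k\ge0}F^k(F^T)^k$ and $\tau=\|X\|\ge1$. Then $\|\tilde P\|\asymp\tau$, and for all $\xi$ and $k$,*

$$\sum_{l\ge k}\|(F^T)^l\xi\|^2\le\tau e^{-k/\tau}\|\xi\|^2. \tag{6}$$

*Proof.* By (5),

$$A\bar PV\bar PA^T\le\chi^2(A-F)(A-F)^T\le2\chi^2(\|A\|^2I+FF^T).$$

Summing the DLE and using $FXF^T=X-I$ yields

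$$\lambda_{\min}(Q)X\le\tilde P\le\big(\|Q\|+2\chi^2(\|A\|^2+1)\big)X.$$

For $z_k=(F^T)^k\xi$, the left side of (6) equals $z_k^*Xz_k$. Moreover,

$$z_{k+1}^*Xz_{k+1}=z_k^*Xz_k-\|z_k\|^2\le(1-1/\tau)z_k^*Xz_k,$$

which proves (6). □

For an eigenvalue $\lambda$ of $A$ with $|\lambda|\ge1$, define the *modal information* of node $i$ by

$$\sigma_\lambda=\min\{\varphi^*S\varphi:\ A\varphi=\lambda\varphi,\ \|\varphi\|=1\}.$$

It is positive by Assumption 2, and the node can compute it locally. A set $J$ of kinds is said to *see* $\lambda$ if no eigenvector of $\lambda$ is annihilated by all $H_t$, $t\in J$. The stack of these blocks is denoted by $H_J$.

**Lemma 4.** *There are $c_1,c_2$ such that, for every $\lambda\in\Lambda$, the set $\{t:W_t\ge c_1\sigma_\lambda\}$ sees $\lambda$ and the set $\{t:W_t>c_2\sigma_\lambda\}$ does not.*

*Proof.* If the first set annihilates a unit eigenvector $\varphi$, then $\sigma_\lambda\le\varphi^*S\varphi\le c_1\sigma_\lambda\|H\|^2$. This is impossible for $c_1=1/(2\|H\|^2)$.

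Let $1/c_2$ be the minimum of $\|H_J\varphi\|^2$ over $\lambda\in\Lambda$, sets $J$ that see $\lambda$, and unit eigenvectors $\varphi$ of $\lambda$. If the second set saw $\lambda$, every unit eigenvector would satisfy $\varphi^*S\varphi>\sigma_\lambda$, a contradiction. □

### 3.2 Performance Analysis

The main result can now be stated. Its constants do not depend on the configuration.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$1+\sum_{\lambda\in\Lambda}\sigma_\lambda^{-1/(m_\lambda+1)}\ \lesssim\ \big\|\tilde P_i^{(L)}\big\|\ \lesssim\ 1+\sum_{\lambda\in\Lambda}\sigma_\lambda^{-1+1/(2m_\lambda)}.$$

The upper bound is proved in Appendix A and the lower bound in Appendix B.

**Corollary 1.** *Under Assumptions 1 and 2, the following statements hold.*

1. *Along any family of configurations, $\tilde P_i^{(L)}$ is bounded if and only if $\sigma_\lambda$ is bounded away from zero for every $\lambda\in\Lambda$.*
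2. *There is $c$ such that $\tilde P_i^{(L)}\le cP_c$ in all configurations if and only if each kind, taken alone, sees every $\lambda\in\Lambda$. If the list contains a naive kind, this happens if and only if $A$ has no eigenvalue on the unit circle.*

*Proof.* The first statement follows from Theorem 1.

For the second, $\sum_tW_t=N$, so some kind has $W_t\ge1/p$. If each kind sees every $\lambda\in\Lambda$, then $\sigma_\lambda\ge c$ for all $\lambda\in\Lambda$.

Conversely, suppose kind $t$ does not see some $\lambda\in\Lambda$. Take one node of each kind, $\mathcal L=(1-\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^T/N$ with $0<\varepsilon<1$, and $L=1$. At the node of kind $t$, Assumption 2 holds and $\sigma_\lambda\le\varepsilon\|H\|^2$. Let $\varepsilon\to0$. □

**Remark 1.** The computed covariance behaves differently. From $P\ge A\bar PA^T$ one gets $A^TP^{-1}A\le P^{-1}+S$. Evaluating this at an eigenvector attaining $\sigma_\lambda$ gives

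$$\big\|P_i^{(L)}\big\|\ge(|\lambda|^2-1)/\sigma_\lambda\qquad\text{for }|\lambda|>1.$$

Thus, $P_i^{(L)}$ can diverge while $\tilde P_i^{(L)}$ stays bounded. In that case, the bound on the spectral radius of $F$ in [1, Lemma 6] tends to one, whereas (6) shows that $F$ remains uniformly exponentially stable.

The two bounds of Theorem 1 coincide when all $m_\lambda=1$. The exact order can also be found for many targets with Jordan blocks. The list of kinds satisfies the **chain condition** if, for each $\lambda\in\Lambda$, every set of kinds that does not see $\lambda$ annihilates an entire Jordan chain of $\lambda$ of length $m_\lambda$.

**Theorem 2.** *Under Assumptions 1 and 2 and the chain condition,*

$$\big\|\tilde P_i^{(L)}\big\|\asymp1+\sum_{\lambda\in\Lambda}\sigma_\lambda^{-1+1/(2m_\lambda)}.$$

The proof is in Appendix B.

**Remark 2.** The chain condition holds in each of the following cases.

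- All unit-circle eigenvalues are semisimple.
- Only one kind is not naive. By detectability, a set that does not see $\lambda$ then contains only naive kinds.
- The target is a kinematic model observed through positions. That is, $A=I\otimes A_0$, where $A_0$ is similar to one Jordan block and $A_0e_1=e_1$, and every output row has the form $b^T\otimes e_1^T$. A row that annihilates the eigenvector $a\otimes e_1$ then annihilates $a\otimes y$ for all $y$.

Without the chain condition, the order is not a function of the numbers $\sigma_\lambda$ alone. For $m_\lambda=2$, both exponents of Theorem 1 occur for the same target and the same list.

**Proposition 1.** *Let $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $Q=I$. Let the kinds have output matrices $(1,0)$, $(0,1)$ and $(0,0)$, with unit noise variances. There are two families of configurations with $\sigma_1\to0$, one with $\|\tilde P_i^{(L)}\|\asymp\sigma_1^{-3/4}$ and one with $\|\tilde P_i^{(L)}\|\asymp\sigma_1^{-1/3}$.*

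The proof is in Appendix C.

The next two corollaries express the bounds in terms of the graph and the fusion step.

**Corollary 2.** *Under Assumption 1, on every collectively detectable network with $\mu_L>0$,*

$$\tilde P_i^{(L)}\le c\,\mu_L^{-\alpha}P_c\qquad\text{for all }i.$$

*If $j$ is the only node that is not naive, then*

$$\big\|\tilde P_i^{(L)}\big\|\asymp1+\big(Nl_{ij}^{(L)}\big)^{-\alpha}. \tag{7}$$

*Proof.* Let $J$ be the set of kinds present. Then $S\ge\mu_LH_J^TH_J$ and $J$ sees every $\lambda\in\Lambda$. Hence $\sigma_\lambda\gtrsim\mu_L$, and Theorem 1 gives the first claim. For (7), one has $\sigma_\lambda\asymp Nl_{ij}^{(L)}$. Apply Theorem 2 to the list $J$, which is one of finitely many sublists. □

By (7), a suitably placed single sensor attains the order $\mu_L^{-\alpha}$ for every weight matrix and every $L$ with $\mu_L>0$.

**Corollary 3.** *Consider a ring of $N=2d\ge4$ nodes, with self-weight $1/2$ and weight $1/4$ for each neighbor. One node carries a fixed sensor that detects the target, and the others are naive. Let $L\ge d$ and $E_L=\max_i\|\tilde P_i^{(L)}\|$.*

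1. *If $\Lambda$ is empty, then $E_L\asymp1$.*
2. *If $\Lambda$ is nonempty, then $E_d\asymp(2^N/N)^\alpha$ and $E_L\gtrsim\exp\big(\alpha N^2/(16L)\big)$. For $L\ge N^2$, one has $E_L\asymp1$.*

The proof is in Appendix D. For $L<d$, the node opposite the sensor receives no measurement. Hence the least fusion step giving constant-factor accuracy is exactly $N/2$ for an unstable target without unit-circle modes. It is of order $N^2$ when such a mode is present.

### 3.3 A Local Modification

The growth in Theorem 1 arises because a node treats a small weight as a large noise, although the signal and the noise are scaled together. This can be corrected locally. Fix $\eta>0$ and take an orthonormal eigendecomposition $S=\sum_qs_qe_qe_q^T$. Define

$$\Theta=\sum_{q:\,s_q>0}\max\{1,\eta/s_q\}\,e_qe_q^T.$$

The *floored filter* is (2) with $S$ and $\mathcal I_k$ replaced by $\Theta S$ and $\Theta\mathcal I_k$.

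**Theorem 3.** *Let Assumptions 1 and 2 hold, and start the floored filter from a fixed $P_0>0$ with $\tilde P_0\le P_0$.*

1. *The quantity $\sup_k\|\tilde P_k\|$ is bounded by a constant depending only on $A$, $Q$, the list of kinds, $\eta$ and $P_0$.*
2. *There is $\eta_0>0$, depending only on the list, such that the floored filter coincides with CMDF whenever $\eta\le\eta_0$ and $\mu_L\ge1/2$.*

The proof is in Appendix E. For $\eta\le\eta_0$, the modification thus retains the convergence to $P_c$ established in [1]. Unlike the filter of [7], it needs no auxiliary exchanges. In return, its computed covariance bounds the actual one only up to a constant factor.

### 3.4 Discussion

The mechanism behind Theorem 1 is as follows. If an unstable mode receives little weight, the computed covariance grows until the gain is again of order one. The small weight and the large covariance then cancel. On the unit circle, an arbitrarily small gain already stabilizes the mode. The DARE settles on such a gain, and the process noise accumulates for a long time.

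Theorems 1 and 2 concern the steady state. For fixed $P_0$ and $k$, the matrix $\tilde P_k$ tends to the open-loop error matrix as $S\to0$. The transient of unmodified CMDF can therefore be arbitrarily large for an unstable target. A node avoids this by starting from $P_0=P_i^{(L)}$, which it can compute from $S$. Then $\tilde P_k\le\tilde P+F^k\tilde P_0(F^T)^k$, and (6) controls the last term.

All results assume constant weights and exact communication, as in [1]. The constants can be large when the rows of $H$ are nearly dependent or when $A$ has eigenvalues near the unit circle.

## 4 Examples

Consider a scalar target $A=a\ge1$ with one sensor $j$ and $C_j=Q=R_j=1$. For $w=Nl_{ij}^{(L)}$, equation (4) gives

$$F+\frac1F=\frac{1+a^2+w}{a},\qquad P=\frac1{1-aF},\qquad \tilde P=\frac{1+(a-F)^2}{1-F^2},$$

with $0<F<1/a$.

For $a=2$, it follows that $\tilde P<5$ for every $w>0$, while $P_c=2+\sqrt5$. For $a=1$,

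$$\tilde P=\frac12+\frac{2+3w}{2\sqrt{w^2+4w}},$$

which behaves as $1/(2\sqrt w)$ for small $w$.

On the ring of Corollary 3 with $L=d$, the node opposite the sensor has $w=N2^{1-N}$. Evaluating the formulas gives the following values.

| | $w$ | $P$, $a=2$ | $\tilde P$, $a=2$ | $\tilde P$, $a=1$ |
|---|---|---|---|---|
| Centralized | $1$ | $4.236$ | $4.236$ | $1.618$ |
| $N=8$ | $6.25\times10^{-2}$ | $49.3$ | $4.316$ | $2.67$ |
| $N=20$ | $3.81\times10^{-5}$ | $7.86\times10^{4}$ | $4.333$ | $81.5$ |
| $N=40$ | $7.28\times10^{-11}$ | $4.12\times10^{10}$ | $4.333$ | $5.86\times10^{4}$ |

At this node, the unstable target is tracked within $2.3\%$ of the centralized error variance, whereas the error for the random walk grows exponentially with $N$.

The planar tracking model of [1, Section 4] has $\Lambda=\{1\}$, $m_1=2$ and two kinds of position sensor. By Remark 2 and Theorem 2,

$$\big\|\tilde P_i^{(L)}\big\|\asymp1+\min\{W_1,W_2\}^{-3/4}$$

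on every network built from its sensor kinds, at every node that hears both position kinds.

## 5 Conclusion

For a fixed target with positive definite noise covariances and finitely many sensor kinds, the actual steady-state error of CMDF has been bounded on both sides at every node whose $L$-step neighborhood detects the target. The error is bounded along a family of networks exactly when the information on the unit-circle modes is bounded away from zero. Its exact order has been found under the chain condition, and a local modification removes the growth altogether. The exact order without the chain condition, and the best lower exponent for Jordan blocks of size at least three, are not determined here.

## Appendix A. Proof of the Upper Bound in Theorem 1

In Appendices A–C, kinds with $W_t=0$ are deleted, so that $W>0$ and Lemma 2 applies. This replaces $H$ by one of finitely many detectable submatrices, and each constant is taken as the worst among them. Write $B=A^T$ and $G_\lambda=\ker(B-\lambda I)^{m_\lambda}$.

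**Lemma 5.** *For $\lambda\in\Lambda$ and $\zeta\in G_\lambda$,*

$$\zeta^*P\zeta\lesssim(1+\sigma_\lambda^{-\alpha_\lambda})\|\zeta\|^2.$$

*Proof.* Let $\|\zeta\|=1$, $m=m_\lambda$ and $J=\{t:W_t\ge c_1\sigma_\lambda\}$. By Lemma 4 and the Hautus test, $\lambda$ is not an uncontrollable eigenvalue of $(B,H_J^T)$. Hence $G_\lambda$ lies in the reachable subspace of this pair. There is thus a trajectory $(z^f,u^f)$ from $\zeta$ that uses only inputs in $J$, vanishes after $n$ steps, and depends linearly on $\zeta$. Fix one such linear map for each of the finitely many pairs $(\lambda,J)$. Then $\|z^f\|+\|u^f\|\lesssim1$.

With the transform $\hat z(s)=\sum_kz_ks^{-k-1}$, equation (1) reads $(sI-B)\hat z=\zeta+H^T\hat u$. For $0<\theta\le1$, set

$$\psi(s)=\Big(\frac{s-\lambda}{s-(1-\theta)\lambda}\Big)^m,$$

$$\hat z=\psi\,(sI-B)^{-1}\zeta+(1-\psi)\hat z^f,\qquad \hat u=(1-\psi)\hat u^f.$$

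These functions satisfy the transformed equation. Since

$$(sI-B)^{-1}\zeta=\sum_{j=1}^m(s-\lambda)^{-j}(B-\lambda I)^{j-1}\zeta,$$

they are strictly proper, with poles only at $0$ and $(1-\theta)\lambda$. They therefore define a trajectory from $\zeta$ that uses only inputs in $J$.

On $|s|=1$, put $\delta=|s-(1-\theta)\lambda|$. Then $\delta\ge\theta$ and $|s-\lambda|\le2\delta$, which gives

$$|1-\psi|\le m2^{m-1}\frac\theta\delta,\qquad \|\psi\,(sI-B)^{-1}\zeta\|\lesssim\delta^{-m}\le\frac{\theta^{1-m}}\delta.$$

The mean of $\delta^{-2}$ over the circle is $1/(1-(1-\theta)^2)\le1/\theta$. By Parseval's identity, $\|z\|^2\lesssim\theta^{1-2m}$ and $\|u\|^2\lesssim\theta$. All inputs used have weight at least $c_1\sigma_\lambda$, so Lemma 2 yields

$$\zeta^*P\zeta\lesssim\theta^{1-2m}+\theta/\sigma_\lambda.$$

Choose $\theta=\min\{1,\sigma_\lambda^{1/(2m)}\}$. □

Now let $\|\xi\|=1$, and let $(z^\star,u^\star)$ be the optimal trajectory from $\xi$. Its cost can be arbitrarily large because of the unstable modes. The proof isolates this part of the cost and cancels it exactly.

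*Step 1: the input forced by the unstable modes.* Let $E_-$ and $E_+$ be the spectral projectors of $B$ for the eigenvalues inside and outside the unit circle. Let $D$ be the inverse of $B$ on the range of $E_+$ and zero on its kernel. Then $D$ is real and Schur stable. Multiplying (1) by $D^{k+1}$ and telescoping shows that every trajectory satisfies

$$\Gamma u=-E_+z_0,\qquad\text{where }\ \Gamma u=\sum_{k\ge0}D^{k+1}H^Tu_k. \tag{8}$$

In particular, $-E_+\xi$ lies in the range of $\Gamma$. This equals the range of $\Gamma W\Gamma^*$, where $W$ acts termwise. Choose $y$ with $\Gamma W\Gamma^*y=-E_+\xi$ and put $u^0=W\Gamma^*y$. Then $\Gamma u^0=-E_+\xi$. Since $\sum_k(u_k^0)^*W^{-1}u_k=y^*\Gamma u$, one has

$$\|u^0+u\|_{W^{-1}}^2=\|u^0\|_{W^{-1}}^2+\|u\|_{W^{-1}}^2\qquad\text{whenever }\Gamma u=0. \tag{9}$$

Taking $u=u^\star-u^0$ gives

$$\|u^\star\|_{W^{-1}}^2\ge\|u^0\|_{W^{-1}}^2. \tag{10}$$

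*Step 2: $u^0$ is bounded independently of the weights.* If $\Gamma=0$, then $u^0=0$. Otherwise, the entries of $H(D^T)^{k+1}$, viewed as sequences in $k$, span a finite-dimensional subspace of real $\ell^2$. Let $h^1,\dots,h^g$ be an orthonormal basis of this subspace. These sequences decay geometrically and do not depend on $W$. Write

$$H(D^T)^{k+1}=\sum_{q=1}^gh_k^qM_q.$$

Let $M$ stack the matrices $M_q$, and let $\mathbf W=\operatorname{diag}(W,\dots,W)$. Then

$$\Gamma W\Gamma^*=M^T\mathbf WM,\qquad u_k^0=\sum_qh_k^q\,WM_qy.$$

Lemma 1 gives $\|\mathbf WMy\|\le\chi(M)\|E_+\xi\|$. Hence $\|u_k^0\|\lesssim\rho^k$ for some $\rho<1$ independent of the configuration.

*Step 3: completing $u^0$ to a trajectory.* Define

$$z_k^0=B^kE_-\xi+\sum_{l<k}B^{k-1-l}E_-H^Tu_l^0-\sum_{l\ge k}B^{k-1-l}(I-E_-)H^Tu_l^0.$$

The negative powers of $B$ are taken on the range of $I-E_-$, where they grow at most polynomially. By Step 2, the series converge and $z^0$ decays geometrically with uniform constants. Thus $\|z^0\|\lesssim1$.

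Substitution shows that $z_{k+1}^0=Bz_k^0+H^Tu_k^0$. Moreover, $E_-z_0^0=E_-\xi$ and $E_+z_0^0=-\Gamma u^0=E_+\xi$. Therefore

$$\zeta=\xi-z_0^0\in\bigoplus_{\lambda\in\Lambda}G_\lambda,\qquad\|\zeta\|\lesssim1.$$

*Step 4: cancellation.* Let $U=1+\sum_{\lambda\in\Lambda}\sigma_\lambda^{-\alpha_\lambda}$, and let $(z^1,u^1)$ be the optimal trajectory from $\zeta$. Applying Lemma 5 to the components of $\zeta$ gives

$$\|z^1\|_Q^2+\|u^1\|_{W^{-1}}^2=\zeta^*P\zeta\lesssim U.$$

Since $E_+\zeta=0$, equation (8) gives $\Gamma u^1=0$. The pair $(z^0+z^1,u^0+u^1)$ is a trajectory from $\xi$. By optimality and (9),

$$\|z^\star\|_Q^2+\|u^\star\|_{W^{-1}}^2\le\|z^0+z^1\|_Q^2+\|u^0\|_{W^{-1}}^2+\|u^1\|_{W^{-1}}^2.$$

Subtracting (10) leaves

$$\|z^\star\|_Q^2\le\|z^0+z^1\|_Q^2+\|u^1\|_{W^{-1}}^2\lesssim U.$$

As $Q>0$ and $\|z^\star\|^2=\xi^*X\xi$, one obtains $\tau\lesssim U$. Lemma 3 completes the proof. □

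## Appendix B. Proofs of the Lower Bound in Theorem 1 and of Theorem 2

Since $\tau\ge1$, it suffices to treat each $\lambda\in\Lambda$ with $\sigma_\lambda\le1$ separately. Write $\sigma=\sigma_\lambda$, $m=m_\lambda$ and $J=\{t:W_t>c_2\sigma\}$.

By Lemma 4, $J$ does not see $\lambda$. Thus $H_J$ annihilates a Jordan chain $\varphi_1,\dots,\varphi_\ell$, where $A\varphi_j=\lambda\varphi_j+\varphi_{j-1}$ and $\varphi_0=0$. Take $\ell=1$ for Theorem 1. For Theorem 2, the chain condition permits $\ell=m$.

Choose $\xi$ with $\varphi_1^T\xi=1$ and $\varphi_j^T\xi=0$ for $j>1$. Replacing $\xi$ by its spectral projection onto $G_\lambda$ preserves these relations, so one may take $\xi\in G_\lambda$. Fix the chain and $\xi$ once for each of the finitely many pairs $(\lambda,J)$. Their norms are then constants.

*Step 1: an inequality common to both results.* With $\beta=\sigma\,\xi^*P\xi$, the claim is that

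$$\tau\gtrsim\beta^{-(2\ell-1)}. \tag{11}$$

Let $(z,u)$ be the optimal trajectory from $\xi$. Put $\gamma_{j,k}=\varphi_j^Tz_k$ and $b_{j,k}=(H\varphi_j)^Tu_k$. By (1),

$$\gamma_{j,k+1}=\lambda\gamma_{j,k}+\gamma_{j-1,k}+b_{j,k}.$$

Only inputs of weight at most $c_2\sigma$ enter $b_{j,k}$. Hence

$$\sum_{j,k}|b_{j,k}|^2\lesssim\sigma\|u\|_{W^{-1}}^2\le\beta.$$

Solve the recursion, and use $|\lambda|=1$ and the Cauchy–Schwarz inequality. For $k\ge\ell$, this gives

$$|\gamma_{\ell,k}|\ge\binom k{\ell-1}-k^{\ell-1}\sum_{l<k}\sum_{j=1}^\ell|b_{j,l}|\ge k^{\ell-1}\Big(\ell^{1-\ell}-c\sqrt{k\beta}\Big).$$

Consequently, there is $c_3$ such that $|\gamma_{\ell,k}|\gtrsim k^{\ell-1}$ for $\ell\le k\le c_3/\beta$. If $c_3/\beta\ge2\ell$, then

$$\tau\gtrsim\|z\|^2\gtrsim\sum_k|\gamma_{\ell,k}|^2\gtrsim\beta^{-(2\ell-1)}.$$

Otherwise, $\beta$ is bounded below by a constant, and (11) follows from $\tau\ge1$.

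*Step 2: Theorem 2.* Lemma 5 gives $\beta\lesssim\sigma^{1/(2m)}$. With $\ell=m$, inequality (11) yields $\tau\gtrsim\sigma^{-(2m-1)/(2m)}$. Together with Lemma 3 and Appendix A, this proves Theorem 2.

*Step 3: Theorem 1.* Since $FP=A\bar P$, the DARE can be written as $P=FPB+Q$. One has $\|B^k\xi\|\lesssim(k+1)^{m-1}$ because $\xi\in G_\lambda$, and $F$ is Schur stable. Iterating the equation therefore gives

$$\xi^*P\xi=\sum_{k\ge0}z_k^*QB^k\xi\lesssim\sum_{k\ge0}(k+1)^{m-1}\|z_k\|.$$

Split the last sum into consecutive blocks of length $T=\lceil\tau\rceil\le2\tau$. By (6) and the Cauchy–Schwarz inequality, block number $q\ge0$ contributes at most

$$\big((q+1)T\big)^{m-1}\sqrt{T\tau}\,e^{-q/2}\|\xi\|.$$

Summing over $q$ gives $\xi^*P\xi\lesssim\tau^m$. With $\ell=1$, inequality (11) becomes $\tau\gtrsim1/(\sigma\tau^m)$. Hence $\tau\gtrsim\sigma^{-1/(m+1)}$, and Lemma 3 completes the proof. □

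## Appendix C. Proof of Proposition 1

For the first family, use one position sensor and one naive node, and let the weight between them tend to zero. Equation (7) gives the order $\sigma_1^{-3/4}$.

For the second, take a three-node star with a naive center $i$ and $L=1$. Give the edge to the position sensor the symmetric weight $\varepsilon^3/3$, and the edge to the velocity sensor the symmetric weight $\varepsilon/3$, where $0<\varepsilon\le1/4$. Choose the diagonal so that the rows sum to one. Then $S=\operatorname{diag}(\varepsilon^3,\varepsilon)$ and $\sigma_1=\varepsilon^3$. By Theorem 1 and Lemma 3, it suffices to prove $\tau\lesssim1/\varepsilon$.

Let $\xi=(f_0,g_0)^T$ be a real unit vector. Write $z_k=(f_k,g_k)^T$ and $(\Delta f)_k=f_{k+1}-f_k$. The input of the naive kind is zero at the optimum. Eliminating the other two inputs, the cost is

$$\|f\|^2+\|g\|^2+\varepsilon^{-3}\|\Delta f\|^2+\varepsilon^{-1}\|\Delta g-f\|^2.$$

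Summation by parts gives $-\sum_kf_k(\Delta g)_k=f_0g_0+\sum_kg_{k+1}(\Delta f)_k$. Up to the fixed term $2\varepsilon^{-1}f_0g_0$, the cost is thus $\mathcal J_1(f)+\mathcal J_2(f,g)$, where

$$\mathcal J_1=(1+\varepsilon^{-1})\|f\|^2+\varepsilon^{-3}\|\Delta f\|^2,$$

$$\mathcal J_2=\|g\|^2+\varepsilon^{-1}\|\Delta g\|^2+2\varepsilon^{-1}\sum_kg_{k+1}(\Delta f)_k\ \ge\ \tfrac12\|g\|^2-2\varepsilon^{-2}\|\Delta f\|^2.$$

The sequence $g^\circ=(g_0,0,0,\dots)$ has $\mathcal J_2(f,g^\circ)\le2/\varepsilon$ for every $f$. The sequence $f_k^\circ=(1-\varepsilon)^kf_0$ has $\mathcal J_1(f^\circ)\le3/\varepsilon^2$. The optimal pair $(f,g)$ therefore has $\mathcal J_1+\mathcal J_2\le5/\varepsilon^2$. Since $2\varepsilon^{-2}\le\varepsilon^{-3}/2$, it follows that

$$\|f\|^2\le5/\varepsilon,\qquad\|\Delta f\|^2\le10\varepsilon.$$

Optimality in $g$ alone gives $\mathcal J_2(f,g)\le2/\varepsilon$, so $\|g\|^2\le44/\varepsilon$. Hence $\tau\le49/\varepsilon$. □

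## Appendix D. Proof of Corollary 3

The first statement follows from Theorem 1. For the second, by (7), it suffices to estimate $w=Nl_{ij}^{(L)}$, where $j$ is the sensor.

Let $Y+L$ be binomial with parameters $2L$ and $1/2$. Then $l_{ij}^{(L)}=\Pr\{Y\equiv j-i\pmod N\}$. For $L=d$, the smallest value of $w$ is $N2^{1-N}$, attained at the node opposite the sensor. This gives the order of $E_d$.

The distribution of $Y$ is symmetric and nonincreasing on the nonnegative integers. The disjoint intervals $(d/2+qN,\ d+qN]$, $q\ge0$, each contain at least $d/2$ integers. At the opposite node, Hoeffding's inequality therefore gives

$$w=2N\sum_{q\ge0}\Pr\{Y=d+qN\}\le8\Pr\{Y\ge d/2\}\le8e^{-N^2/(16L)}.$$

Finally, the eigenvalues of the circulant matrix $\mathcal L$ are $\cos^2(\pi q/N)$. For $L\ge N^2$, every node satisfies

$$|w-1|\le\sum_{q=1}^{N-1}\cos^{2L}(\pi q/N)\le2\sum_{q\ge1}e^{-\pi^2q^2L/N^2}<\tfrac12,$$

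where $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ was used. □

## Appendix E. Proof of Theorem 3

Put $S'=\Theta S$ and $V'=\Theta V\Theta$. The floored filter satisfies (2) and (3) with $S'$ and $V'$ in place of $S$ and $V$. By (5), $V'\le\chi^2(S')^2$.

Let $\Pi$ be the orthogonal projector onto the range of $S$. Then $S'\ge\eta\Pi$ and $(A,\Pi)$ is detectable. Moreover, $\Pi$ takes only finitely many values, since it is determined by $\{t:W_t>0\}$. By Lemma 2, $P_k$ is dominated by the convergent Riccati iteration with information matrix $\eta\Pi$. Thus $P_k$ is bounded uniformly in $k$ and in the configuration.

Since $P_k\ge Q$ for $k\ge1$ and $\bar P_k\le P_k$, the matrices $F_k$ are uniformly bounded too. Hence there is a uniform $\kappa\ge1$ with

$$Q+A\bar P_kV'\bar P_kA^T\le Q+\chi^2(A-F_k)(A-F_k)^T\le\kappa Q.$$

Also, $F_kP_kF_k^T=A\bar P_kP_k^{-1}\bar P_kA^T\le P_{k+1}-Q$. Induction in (3) now gives $\tilde P_k\le\kappa P_k$ for all $k$, which proves the first statement.

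For the second, let $2\eta_0>0$ be a lower bound for the positive eigenvalues of all the matrices $H_J^TH_J$. Suppose $\mu_L\ge1/2$, and let $J$ be the set of kinds present. Then $S\ge\frac12H_J^TH_J$, and these two matrices have the same range. Every positive eigenvalue of $S$ is therefore at least $\eta_0$, so $\Theta=\Pi$ for $\eta\le\eta_0$. Since $\mathcal I_k$ lies in the range of $S$, the two filters coincide. □
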